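# The Limits of Partitioning Classifiers for Approximate Nearest Neighbor Search in Matrix Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

An index trained as a multilabel classifier may use any splits and may store a corpus point wherever its queries land. We determine what this freedom achieves when the $m$ corpus points are symmetric $d\times d$ matrices. We consider search trees and ensembles whose cells can be described with $m^{o(1)}$ bits and are otherwise arbitrary.

For the Schatten-$p$ norm, with $2\le p\le\infty$ and $\log^3m\le d\le m$, polynomial size and query work $m^{1-\Omega(1)}$ force an approximation factor of $\Omega(\min\{p,\log d\})$. This is tight for $d=m^{o(1)}$, and exponentially worse than the factors available for $\ell_p$ and $\ell_\infty$.

For the operator norm, a fixed factor $\alpha>6$, and $(\log m)^{\omega(1)}\le d\le m^{o(1)}$, the optimal size at query work $m^{o(1)}$ is $m^{d^\theta}$, where $\frac1{\alpha+4}-o(1)\le\theta\le\frac1{\alpha-6}+o(1)$. A single classification tree attains the upper bound, while ensembles of lookup trees of any size need $m^{1-o(1)}$ work. We also obtain a cell-probe lower bound. The main tool is a hypercontractive inequality for nested random subspaces.

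## 1 Introduction

Space-partitioning indexes for approximate nearest neighbor (ANN) search are traditionally queried by *lookup*: the candidates are the corpus points lying in the cell of the query. Hyvönen, Jääsaari and Roos (2022) observed that choosing candidates is a classification task. Their *natural classifier* returns the neighbors of the training queries in the cell, and it beat lookup throughout their experiments. Their framework admits any classifier and any dissimilarity measure. This raises the question of how far learning can improve an index, given unlimited training data and training time.

For vector norms there are good reasons for optimism. The tree of Indyk (2001) copies corpus points into the leaves that their queries can reach, and achieves approximation $O(\log\log d)$ for $\ell_\infty$ in polynomial space. For $\ell_p$, the factor has been reduced from $O(p)$ to $O(\log p)$ (Andoni and Shekel Nosatzki, 2025). The matrix analogues are the operator norm and the Schatten-$p$ norm. Their best known factors are $O(\log d)$ and $O(p)$, and both are obtained by lookup (Andoni et al., 2018a; Kush et al., 2021).

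In this article we show that no polynomial-size tree-based classifier with concisely described cells improves the order of these matrix bounds. We also find the size that constant approximation requires. For search trees whose cells have $m^{o(1)}$-bit descriptions, the results are as follows.

1. If $\log^3m\le d\le m$, then polynomial size and work $m^{1-\Omega(1)}$ require approximation $\Omega(\min\{p,\log d\})$.
2. For the operator norm, fixed $\alpha>6$, and $(\log m)^{\omega(1)}\le d\le m^{o(1)}$, the optimal size at work $m^{o(1)}$ is $m^{d^{1/(\alpha+O(1))}}$. By comparison, size $m^{O(\log d)}$ suffices for approximation 3 on diagonal matrices (Indyk, 2001).
3. In that same setting, the natural classifier on one tree needs work $\mathrm{poly}(d)\log m$, whereas lookup and voting need $m^{1-o(1)}$ at any size.

We fix notation in Sec. 2, define the model in Sec. 3, and discuss earlier results in Sec. 4. In Sec. 5.1 we give a sufficient condition for every search tree to fail. We verify it for matrix norms in Sec. 5.2 and draw consequences, including a cell-probe bound, in Sec. 5.3. In Sec. 6 we construct the classification tree. The longer proofs are in Appendix A.

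## 2 Background and notation

### 2.1 Approximate nearest neighbor search

Let $\mathbb S$ be the space of real symmetric $d\times d$ matrices. The Schatten norm $\|x\|_p$ is the $\ell_p$ norm of the eigenvalues of $x$. We write $\|\cdot\|$ for the operator norm ($p=\infty$) and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural unless a base is shown.

The corpus is $c_1,\dots,c_m\in\mathbb S$. We use the standard fixed-radius form of the problem. A query $x$ is promised to be within distance 1 of the corpus, and an *$\alpha$-approximate answer* is a label $j$ with $\|x-c_j\|_p\le\alpha$. An index succeeds if its candidate set contains such a label.

### 2.2 Candidate set selection as classification

A random query $X$ is labeled by the index of its nearest neighbor. Given a partition and a labeled training set, the natural classifier selects the labels whose frequency in the cell of the query exceeds a threshold. Lookup selects the $j$ for which $c_j$ lies in that cell.

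For an ensemble of partitions, the natural classifier and voting search threshold averaged scores. Their candidate sets are therefore contained in the union of the label lists of the visited cells.

## 3 Partitioning classifiers and search trees

A *search tree* is a rooted tree in which each node $v$ has a measurable cell $A_v\subseteq\mathbb S$ and a possibly empty label list $\Lambda_v$. The cell of the root is $\mathbb S$, and the cell of a child is contained in that of its parent. The candidate set is
$$\hat L(x)=\bigcup_{v:\,x\in A_v}\Lambda_v .$$
Let $\mathrm{cost}(v)$ be the number of children of $v$ plus $|\Lambda_v|$. We measure three resources.

- The **size** is $S=\sum_v\mathrm{cost}(v)$.
- The **work** is $W=\sup_{x\in\mathbb S}\sum_{v:\,x\in A_v}\mathrm{cost}(v)$.
- The **description length** is an integer $b\ge\log_2m$ such that all cells belong to a family $\mathcal F$ of at most $2^b$ sets, fixed before the corpus is seen.

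Thus $b$ counts the parameter bits on one path from the root. Splits may be arbitrary functions of the query and these parameters, and evaluating them is free. Some bound on $b$ is necessary, since otherwise a split could simply output a bit of the answer.

If the children of each internal node partition its cell, we call the tree a *partition tree*. An ensemble is a root whose children are the roots of partition trees. The model therefore includes lookup, voting and the natural classifier, for supervised and unsupervised trees alike. It also allows a query to follow several overlapping branches.

## 4 Related work

Andoni et al. (2018a) obtained approximation $O(p)$ for Schatten-$p$ norms, and $O(\log d)$ for every norm in the cell-probe model. Andoni et al. (2018b) gave time-efficient indexes for general norms with a larger factor. Kush et al. (2021, Theorem 4) achieve approximation $O(p/\varepsilon)$ for Schatten-$p$, $p\ge2$, with space $m^{1+\varepsilon}\mathrm{poly}(d,\log m)$ and query time $m^\varepsilon\mathrm{poly}(d,\log m)$. Their index is an ensemble of lookup trees with $\mathrm{poly}(d)$-bit splits. Krauthgamer and Petruschka (2026) give recent results for $\ell_p$.

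To our knowledge, the strongest published lower bounds for these matrix norms are inherited from diagonal matrices. For $\ell_\infty$ the bound is $\Omega(\log\log d)$, for decision trees (Andoni et al., 2008) and for few cell probes (Kapralov and Panigrahy, 2012). Those instances use a ladder of coordinate values whose probabilities decay doubly exponentially. We replace the ladder by nested random subspaces, for which a geometric progression of dimensions suffices.

Theorem 1 combines the expansion viewpoint of Panigrahy et al. (2010) and Andoni et al. (2017) with the description-length restriction of Andoni and Razenshteyn (2016). The closest precedent for Lemma 1 is the analysis of a random vector in a random subspace by Klartag and Regev (2011), which also combines spectral bounds with hypercontractivity.

Our upper bound adapts the Markov-operator powering argument of Naor (2017), with convex projections in place of conditional expectations. The passage from weak splits to a tree follows the idea of Kearns and Mansour (1999), and the split criterion is the gain ratio of Quinlan (1986).

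## 5 Lower bounds for partitioning classifiers

### 5.1 Sufficient condition for failure

Let $(X,Y)$ be a pair of random matrices with marginal laws $\nu$ and $\mu$. It defines a *planted instance*. Draw $c_1,\dots,c_m$ independently from $\mu$. To draw a query, choose a uniform label $J$ and sample $X$ conditionally on $Y=c_J$.

**Theorem 1.** *Let $\gamma>0$ and $S\ge1$, and write $\tilde\nu(A)=\max\{\nu(A),1/S\}$. Assume that every measurable $A$ satisfies*
$$\mu\{y: P(X\in A\mid Y=y)>m^\gamma\,\tilde\nu(A)\}\le 1/m. \tag{1}$$
*Fix $\mathcal F$. With probability at least $1-1/m$ over the corpus, every search tree over $\mathcal F$ with size at most $S$ and work $W$ satisfies*
$$P\{J\in\hat L(X)\}\le 3b(W+1)\,m^{\gamma-1}.$$

*Proof.* Call $j$ *heavy* for $A$ if $c_j$ belongs to the set in (1). A fixed $A$ has at least $3b$ heavy labels with probability at most $\binom m{3b}m^{-3b}\le 1/(3b)!\le4^{-b}$. Hence, with probability at least $1-2^{-b}\ge1-1/m$, every $A\in\mathcal F$ has fewer than $3b$ heavy labels. Fix such a corpus.

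If $j$ is not heavy for $A_v$, then
$$P\{J=j,\ X\in A_v\}\le m^{\gamma-1}\tilde\nu(A_v). \tag{2}$$
Suppose $J$ is listed at a node visited by $X$. If $J$ is heavy there, consider the first node on that path at which it is heavy. This node has a parent, because no label is heavy for the root.

In either case, $X$ visits a node $v$ at which $J$ is not heavy, and $J$ is listed at $v$ or is heavy for a child of $v$. At most $3b\,\mathrm{cost}(v)$ labels have this property at $v$. Sum (2) over them and use $\sum_v\mathrm{cost}(v)\tilde\nu(A_v)\le W+1$. ∎

### 5.2 Interleaved flags

We now construct a pair satisfying (1). Let $K\ge2$ be even, let $h\ge2$ be an integer, and set
$$n_1=\lceil h\log m\rceil^2,\qquad n_i=h^{i-1}n_1 .$$
Assume that $100Kn_K\le d\le m$. Let $V_1\subset\dots\subset V_K$ be a uniformly random flag in $\mathbb R^d$ with $\dim V_i=n_i$, and let $\Pi_i$ be the orthogonal projection onto $V_i$. The corpus point is built from the odd subspaces and the query from the even ones:
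$$Y=2\sum_{i\text{ odd}}\Pi_i,\qquad X=2\sum_{i\text{ even}}\Pi_i-\Pi_K. \tag{3}$$
Both matrices have eigenvalues as large as about $K$. The interleaving makes their difference have operator norm 1.

The first lemma says that a subspace and a much larger subspace containing it are only weakly dependent. Primes on exponents denote Hölder conjugates.

**Lemma 1.** *There is an absolute constant $C_0\ge100$ with the following property. Let $r,s\ge2$ be even integers, let $N\ge1$ be an integer, and suppose that*
$$a\ge\max\{4N^2,rN,sN\},\qquad C_0rs\,a\le \bar a\le \bar d .$$
*Let $U\subset V$ be a uniformly random nested pair of subspaces of $\mathbb R^{\bar d}$ with dimensions $a$ and $\bar a$. Then all bounded measurable $f,g\ge0$ satisfy*
$$E f(U)g(V)\le4\,\|f\|_{L^{r'}}\|g\|_{L^{s'}}+2^{1-N/2}\,\|f\|_{L^2}\|g\|_{L^2}.$$

An entropy argument extends this to the whole flag. The loss in the exponents does not grow with $K$.

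**Lemma 2.** *For each $\gamma\in(0,1)$ there are $h_0$ and $\kappa>0$ such that, if $h\ge h_0$, the pair (3) satisfies (1) for every $S\le m^{\kappa h}$.*

**Lemma 3.** *The pair (3) satisfies $\|X-Y\|_p=n_K^{1/p}$. If $Y'$ is an independent copy of $Y$, then $\|X-Y'\|_p>(K-1)n_1^{1/p}$ with probability at least $1-m^{-4}$.*

To state the main result, define for $\alpha\ge1$
$$H=\begin{cases}(d/\log^2m)^{1/(\alpha+4)},&p=\infty,\\[2pt] \min\{e^p,\ d/\log^2m\}^{1/(7\alpha)},&2\le p<\infty.\end{cases}$$

**Theorem 2.** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that the following holds whenever $3\le d\le m$ and $H\ge C_\gamma$. There is a planted instance with $\|X-c_J\|_p=1$ such that, for every $\mathcal F$, with probability at least $1-2/m$ over the corpus, every search tree over $\mathcal F$ of size at most $m^{H/C_\gamma}$ finds an $\alpha$-approximate answer with probability at most*
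$$7\,bW\,m^{\gamma-1}.$$

*Proof.* Let $K$ be the smallest even integer that is at least $\alpha+1$ if $p=\infty$, and at least $e\alpha+1$ otherwise. Then $K+1$ is at most $\alpha+4$ or $7\alpha$, respectively. Put $h=\lfloor H/20\rfloor$. The construction fits in dimension $d$, since
$$100Kn_K\le400K\,h^{K+1}\log^2m\le H^{K+1}\log^2m\le d .$$

Divide both matrices in (3) by $n_K^{1/p}$. For finite $p$ we have $(n_K/n_1)^{1/p}=h^{(K-1)/p}\le e$. So in both cases Lemma 3 shows that each $c_j$ with $j\ne J$ is farther than $\alpha$ from $X$, except with probability $m^{-4}$.

By Markov's inequality, all but a $1/m$ fraction of corpora make $J$ the only valid answer with probability at least $1-m^{-2}$. For large $C_\gamma$, Lemma 2 and Theorem 1 bound the success probability by $3b(W+1)m^{\gamma-1}+m^{-2}$. This is at most $7bWm^{\gamma-1}$ when $W\ge1$, and a tree with $W=0$ returns nothing. ∎

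The bound holds simultaneously for all trees over $\mathcal F$. It is therefore unaffected by the amount of training data or the choice of training algorithm.

### 5.3 Consequences

**Corollary 1 (polynomial size).** *Fix $a\ge1$ and $\varepsilon\in(0,1)$. Let $m$ be sufficiently large, $\log^3m\le d\le m$, and $2\le p\le\infty$. Suppose that, for every corpus and query distribution, some search tree over a fixed $\mathcal F$ with $S\le m^a$ and $bW\le m^{1-\varepsilon}$ succeeds with probability at least $1/2$. Then*
$$\alpha=\Omega_{a,\varepsilon}(\min\{p,\log d\}).$$

*Proof.* Theorem 2 with $\gamma=\varepsilon/2$ forces $H<aC_\gamma$. Take logarithms and use $d/\log^2m\ge d^{1/3}$. ∎

For $d=m^{o(1)}$ this matches the index of Kush et al. (2021). When $p>\log d$, their index is applied to the Schatten-$(\log d)$ norm, which is within a factor $e$ of $\|\cdot\|_p$.

**Corollary 2 (lookup).** *If $H\ge4C_\gamma$, the conclusion of Theorem 2 holds for lookup and voting in ensembles of partition trees of any size.*

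*Proof.* We may assume $W\le m$. Delete every subtree that stores no label. There are at most $W$ trees, each stores each label once, and every remaining path has length at most $W$. The remaining size is at most $2mW^2\le m^4$. ∎

The next consequence applies to arbitrary data structures.

**Corollary 3 (cell probes).** *There is an absolute constant $C$ such that the following holds for $3\le d\le m$ and $H\ge C$. Suppose a randomized data structure with $2^\sigma$ cells of $w$ bits returns an $\alpha$-approximate answer to each valid query with probability at least $2/3$, using $t$ probes. If $t(w+\sigma)\le m^{1/3}$, then*
$$t\sigma\ge (H/C)\log m .$$

*Proof.* Fix the random bits so that the average success probability on the instance of Theorem 2, with $\gamma=1/4$, is at least $2/3$. Regard each bit of each probed address, and each bit of the output, as a binary split. This gives a partition tree of depth $q=t\sigma+\lceil\log_2m\rceil$.

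A cell is determined by the bits on its path and by at most $t$ memory words. Thus $b$ and $W$ are $O(m^{1/3})$, and $S\le3\cdot2^q$. A large $C$ forces $m$ to be large, so $2/m+7bWm^{-3/4}<2/3$. Hence $3\cdot2^q>m^{H/C_{1/4}}$, which gives the claim. ∎

## 6 A classification tree for the operator norm

We next show that the exponent in Theorem 2 has the correct leading constant when $p=\infty$. In this section $J$ is the nearest-neighbor label of $X$, with ties broken deterministically. We fix an integer $k\ge1$ and $\delta\in(0,1)$, and assume $d,m\ge2$. Constants $C$ depend only on $k$ and $\delta$. We write $\mathrm{Ent}$ for Shannon entropy and $I$ for mutual information.

At each node, either a random training label is already a good answer, or some split has a large gain ratio.

**Lemma 4.** *Suppose that the entries of $X$ lie in a given cube of side $\lceil d^2/\delta\rceil$ and that $\|X-c_J\|\le1$. Then at least one of the following holds.*

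*(a) If $J'$ is an independent copy of $J$, then $P\{\|X-c_{J'}\|>2k+4\}\le\delta$.*

*(b) There is a split $Z=Z(X)\in\{0,1\}$, described by $d^C$ bits given the cube, with*
$$I(Z;J)\ge\max\Big\{d^{-C},\ \frac{\mathrm{Ent}(Z)}{C\,d^{1/(2k)}\log^2d}\Big\}.$$

The split in (b) thresholds one coordinate of the solution of a convex program with $O(kd^2)$ variables.

**Theorem 3.** *Let $\|c_j\|\le2^d$ for all $j$, and let the query distribution satisfy $\|X-c_J\|\le1$. There is a binary partition tree which, with one label per leaf, has*
$$\log S\le C\,d^{1/(2k)}\log^2d\,\log m,\qquad b,W\le d^C\log m,$$
*and has the following property. Draw $n\ge S/\delta$ independent training queries, and store in each leaf the label of the first one that reaches it. With probability at least $1-5\delta$ over the training set and a new query, the stored label is a $(2k+4)$-approximate answer.*

The natural classifier with threshold zero includes this label, so it succeeds too. The family $\mathcal F$ depends only on $d,m,k,\delta$, and there are finitely many labeled trees of the stated size. The minimax theorem therefore also gives a random tree that succeeds with probability at least $1-5\delta$ on every valid query.

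Taking $k=\lfloor(\alpha-4)/2\rfloor$ and combining Theorems 2 and 3 gives the size exponent.

**Corollary 4.** *Fix $\alpha>6$, let $(\log m)^{\omega(1)}\le d\le m^{o(1)}$, and consider the operator norm on corpora with $\|c_j\|\le2^d$. Search trees with $bW=m^{o(1)}$ can succeed with probability at least $1/2$ for every corpus and query distribution using size*
$$m^{d^{1/(\alpha-6)+o(1)}}.$$
*In the worst case they require size*
$$m^{d^{1/(\alpha+4)-o(1)}}.$$

In this setting, Corollary 2 shows that lookup and voting need $bW\ge m^{1-o(1)}$ at any size.

## 7 Conclusion

For matrix norms, the benefit of treating an index as a classifier depends on the available memory. At polynomial size, no search tree with short cell descriptions and work $m^{1-\Omega(1)}$ improves the order of approximation already achieved by lookup. With size $m^{d^{1/(\alpha+O(1))}}$, the natural classifier gives constant approximation in the operator norm with little work, which lookup trees cannot do.

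**Limitations.** The nearly linear lower bound on work applies to the model of Sec. 3. It need not cover graph search or priority-queue backtracking, where the set of queries visiting a node may lack a short description. For these we obtain only Corollary 3. Theorem 3 grows the tree from the query distribution itself, and we give no bound on training time. The exponents in Corollary 4 agree only up to $O(1/\alpha^2)$.

**Future research directions.** It remains to find the exact exponent for each $\alpha$, and the full size trade-off for $p\ll\log d$. The flag construction makes sense for every unitarily invariant norm. It would be interesting to know for which of these norms it is the hardest instance.

## A Proofs

For a standard Gaussian $n\times a$ matrix with $a\le n$, each of the bounds
$$s_{\max}\le\sqrt n+\sqrt a+t,\qquad s_{\min}\ge\sqrt n-\sqrt a-t$$
fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

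We use one consequence twice. Let $\Pi$ be a fixed rank-$n$ projection in $\mathbb R^{\bar d}$, and let $\Pi'$ be a uniformly random rank-$a$ projection, where $a\le n\le\bar d/100$. If $\Pi'$ projects onto the span of a Gaussian matrix $\Gamma$, then $\|\Pi\Pi'\|\le s_{\max}(\Pi\Gamma)/s_{\min}(\Gamma)$. Hence, for $0\le t\le\sqrt{\bar d}/10$,
$$P\Big\{\|\Pi\Pi'\|>\frac{2\sqrt n+t}{0.8\sqrt{\bar d}}\Big\}\le2e^{-t^2/2}. \tag{4}$$

### Proof of Lemma 1

*Invariant polynomials.* Let $\Gamma$ be a standard Gaussian $\bar d\times n$ matrix, with $n\in\{a,\bar a\}$. We use the following standard facts (Janson, 1997).

- Every element of the $\ell$th Wiener chaos is a Wick polynomial $\mathcal I(T)$ with $T\in(\mathbb R^{\bar d}\otimes\mathbb R^n)^{\otimes\ell}$. It determines, and is determined by, the symmetrization of $T$.
- The expectation of a product of Wick polynomials is the sum of the contractions of their tensors over all perfect matchings that never join two slots of the same factor. This is the diagram formula.
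- Conditioning on some columns of $\Gamma$ projects each slot of $T$ onto those columns.

A function of the column span of $\Gamma$ is invariant under $\Gamma\mapsto\Gamma O$ for $O\in O(n)$, and so are its chaos components. Taking $O=-\mathrm{Id}$ shows that the odd components vanish.

The $O(n)$-invariant tensors in $(\mathbb R^n)^{\otimes2j}$ are spanned by the tensors $e_M$, where $M$ is a perfect matching of the slots and $e_M$ is the product of Kronecker deltas along $M$ (Weyl, 1939). Fix one matching $M_0$. After permuting slots, we can write the component of degree $2j$ as
$$\Phi=\mathcal I(T\otimes e_{M_0}),\qquad T\in(\mathbb R^{\bar d})^{\otimes2j}.$$
By averaging, we may take $T$ to be invariant under the $2^jj!$ permutations that preserve $M_0$.

*Second moment.* Let $1\le j\le N$. Write $\mathrm{loops}(M,M')$ for the number of cycles in the union of two matchings. The diagram formula gives
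$$E\Phi^2=\sum_{\pi\in S_{2j}}\langle T,\pi T\rangle\,n^{\mathrm{loops}(M_0,\pi M_0)}.$$
The permutations preserving $M_0$ contribute $2^jj!\,n^j\|T\|_F^2$. For the others, use $|\langle T,\pi T\rangle|\le\|T\|_F^2$ and
$$\sum_Mn^{\mathrm{loops}(M_0,M)}=E(\chi_n^2)^j=n(n+2)\cdots(n+2j-2)\le n^je^{j^2/n}\le\tfrac32n^j .$$
It follows that
$$\tfrac12\le\frac{E\Phi^2}{2^jj!\,n^j\|T\|_F^2}\le\tfrac32. \tag{5}$$

*Higher moments.* Apply the diagram formula to $E\Phi^r$. Each term is a contraction of $r$ copies of $T$, multiplied by $n$ to the number of loops formed with the $r$ copies of $M_0$. Every index of the contraction occurs in two different copies of $T$. Repeated Cauchy–Schwarz therefore bounds its absolute value by $\|T\|_F^r$.

Enlarge the sum to all matchings that share no edge with the copies of $M_0$. The diagram formula for $jr$ copies of $\chi_n^2-n$ identifies the enlarged sum, so
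$$E\Phi^r\le\|T\|_F^r\,E(\chi_n^2-n)^{jr}\le\|T\|_F^r\,(Cnjr)^{jr/2}.$$
The last step is Bernstein's moment bound, valid because $jr\le n$. Combining this with (5) and $j!\ge(j/e)^j$ gives
$$\|\Phi\|_{L^r}\le(C_1r)^{j/2}\|\Phi\|_{L^2} \tag{6}$$
for an absolute constant $C_1$. The same holds with $s$ in place of $r$.

*Low degrees.* Realize $V$ as the span of a Gaussian $\bar d\times\bar a$ matrix, and $U$ as the span of its first $a$ columns. Let $f_j,g_j$ be the components of degree $2j$. Then $Efg=\sum_jEf_jg_j$.

For $j\le N$, Hölder's inequality applied to $\|f_j\|_{L^2}^2=Eff_j$, together with (6), gives $\|f_j\|_{L^2}\le(C_1r)^{j/2}\|f\|_{L^{r'}}$. The analogous bound holds for $g_j$.

Conditioning $g_j$ on the first $a$ columns keeps $T$ and replaces $n=\bar a$ by $n=a$. By (5), this multiplies the squared norm by at most $3(a/\bar a)^j$. Hence
$$|Ef_jg_j|\le\sqrt3\,\big(C_1^2rs\,a/\bar a\big)^{j/2}\|f\|_{L^{r'}}\|g\|_{L^{s'}}.$$
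With $C_0\ge4C_1^2$, the sum over $0\le j\le N$ is at most $4\|f\|_{L^{r'}}\|g\|_{L^{s'}}$.

*High degrees.* For $j>N$, write $g_j=\mathcal I(\tilde T)$ with $\tilde T$ symmetric and $O(\bar a)$-invariant. Conditioning multiplies its squared norm by $\langle\tilde T,\Pi^{\otimes2j}\tilde T\rangle/\|\tilde T\|_F^2$, where $\Pi$ is a rank-$a$ projection acting on $\mathbb R^{\bar a}$.

By invariance we may average over a uniformly random $\Pi$. If $\Pi'$ is an independent copy, the ratio is at most
$$\|E\,\Pi^{\otimes2j}\|=\|E\,(\Pi\Pi')^{\otimes2j}\|^{1/2}\le\big(E\|\Pi\Pi'\|^{2N}\big)^{1/2}.$$
By (4) with $t=\sqrt{\bar a}/10$, we have $\|\Pi\Pi'\|\le1/2$ except with probability $2e^{-\bar a/200}\le2\cdot4^{-N}$. Thus
$$|Ef_jg_j|\le(3\cdot4^{-N})^{1/4}\|f_j\|_{L^2}\|g_j\|_{L^2}.$$
Summing by Cauchy–Schwarz gives the second term of the lemma. ∎

### Proof of Lemma 2

Let $s$ be the smallest even integer that is at least $8/\gamma$. Let $r$ be the largest even integer that is at most $h/(C_0s)$. Set
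$$L=\gamma r\log m/16,\qquad N=\lceil6L\rceil .$$
For large $h_0$ we have $L\ge\log m$, $r\ge h/(2C_0s)$, and $n_1\ge\max\{4N^2,rN,sN\}$. It suffices to prove (1) for $S=e^L$.

Suppose (1) fails for $A$. Both marginals are nonatomic. We may therefore enlarge $A$ so that $\nu(A)=\tilde\nu(A)\ge e^{-L}$, and choose a subset $B$ of the exceptional set with $\mu(B)=1/m$. The event $\mathcal E=\{X\in A,\ Y\in B\}$ satisfies
$$P(\mathcal E)\ge m^{\gamma-1}\nu(A)\ge e^{-2L}\ge2^{-N/2}.$$

Let $Q=P(\cdot\mid\mathcal E)$. For index sets $\mathsf I,\mathsf I'$, let $D(\mathsf I\mid\mathsf I')$ be the relative entropy of $Q$ with respect to $P$ for $(V_i)_{i\in\mathsf I}$ given $(V_i)_{i\in\mathsf I'}$, averaged under $Q$.

Since $X$ is a function of the even subspaces, $D(\mathrm{even})\ge\log(1/\nu(A))$. The same reasoning applies to $Y$. Using $D(\mathrm{all})=\log(1/P(\mathcal E))$ and the chain rule, we get
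$$D(\mathrm{odd})\ge\log m,\qquad D(\mathrm{all})\le2L,\qquad D(\mathrm{odd}\mid\mathrm{even})\le(1-\gamma)\log m. \tag{7}$$

*Adjacent subspaces.* Write $\{i,i+1\}=\{j,e\}$, with $j$ odd and $e$ even. We claim that
$$(1-\tfrac1s)\,D(j\mid{<}i)\le D(j\mid e,{<}i)+\tfrac1rD(e\mid{<}i)+\log6. \tag{8}$$
We derive this from Lemma 1 by the usual entropy duality (Carlen and Cordero-Erausquin, 2009).

Condition on $V_{<i}$, with $V_0=0$ and $n_0=0$. Under $P$, the parts of $V_i$ and $V_{i+1}$ orthogonal to $V_{i-1}$ form a uniform nested pair. Their dimensions are $a=n_i-n_{i-1}\ge n_1$ and $\bar a=n_{i+1}-n_{i-1}\ge ha$. So Lemma 1 applies, with $r$ and $s$ in either order.

Let $\varphi_e,\varphi_j$ be the conditional marginal densities of $Q$ with respect to $P$. Both are bounded by $\beta=1/P(\mathcal E\mid V_{<i})$. The functions $\varphi_e^{1/r'}$ and $\varphi_j^{1/s'}$ have unit $L^{r'}$ and $L^{s'}$ norms, respectively, and $L^2$ norms at most $\sqrt\beta$. By Lemma 1, their product $\psi$ has conditional $P$-expectation at most $4+2^{1-N/2}\beta$.

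Apply $E_Q\log\psi\le D(Q\|P)+\log E_P\psi$ to the conditional laws of the pair, and average over $V_{<i}$. Since $E_Q\beta\le1/P(\mathcal E)\le2^{N/2}$, Jensen's inequality gives
$$(1-\tfrac1r)D(e\mid{<}i)+(1-\tfrac1s)D(j\mid{<}i)\le D(j,e\mid{<}i)+\log6 .$$
The chain rule turns this into (8).

*The whole flag.* For odd $j$, apply (8) with $i=j-1$ and then with $i=j$. For $j=1$ only the second application is needed. We obtain
$$\begin{aligned}(1-\tfrac1s)^2D(j\mid{\le}j-2)\le{}&D(j\mid j+1,{\le}j-1)+2\log6\\&+\tfrac1r\big[D(j-1\mid{\le}j-2)+D(j+1\mid{\le}j-1)\big].\end{aligned} \tag{9}$$

Under $P$ the flag is a Markov chain. By convexity, additional conditioning that leaves the conditional $P$-law unchanged cannot decrease $D$. With the chain rule, this gives
$$D(\mathrm{odd})\le\sum_{j\text{ odd}}D(j\mid{\le}j-2),\qquad\sum_{j\text{ odd}}D(j\mid j+1,{\le}j-1)\le D(\mathrm{odd}\mid\mathrm{even}).$$
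Each of the two bracketed terms in (9) sums to at most $D(\mathrm{all})$. For the second, use $D(j+1\mid{\le}j-1)\le D(j,j+1\mid{\le}j-1)$. Summing (9) and inserting (7), we find
$$(1-\tfrac\gamma4)\log m\le(1-\gamma)\log m+\tfrac\gamma4\log m+K\log6 .$$
Hence $K\log6\ge\frac\gamma2\log m$. But $h^K\le d\le m$, so $K\le\log m/\log h$. This is a contradiction once $\log h_0\ge4/\gamma$. ∎

### Proof of Lemma 3

On $V_i\cap V_{i-1}^\perp$, the matrix $Y-X$ acts as $+1$ for odd $i$ and as $-1$ for even $i$. It vanishes on $V_K^\perp$. This proves the first claim.

Let $\Pi_1'$ be the smallest projection in the flag of $Y'$. Apply (4) with $t=\sqrt{n_K}$. Except with probability $2e^{-n_K/2}\le m^{-4}$,
$$\|\Pi_K\Pi_1'\|^2\le15\,n_K/d\le1/(6K).$$
Since $0\preceq X\preceq K\Pi_K$ and $Y'\Pi_1'=K\Pi_1'$, it follows that
$$\Pi_1'(Y'-X)\Pi_1'\succeq(K-\tfrac16)\Pi_1'.$$
Compression does not increase a Schatten norm, which proves the second claim. ∎

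### Proof of Lemma 4

Choose $\epsilon\in(0,1)$ so that $(k+1)\sqrt{(2+k\epsilon)^2+3\epsilon}\le2k+3$. Put $\rho=(\epsilon_1/d)^{1/k}$, where $\epsilon_1=\epsilon_1(k,\delta)$ is small enough that $\rho\le1/4$ and $(k+3)144^2\epsilon_1\le\delta\epsilon^2$. Translate so that $Ec_J=0$.

Call $R=(R_1,\dots,R_k)$ *admissible* if the $R_i$ are $\mathbb S$-valued functions of $J$ with
$$ER_i=0,\qquad\|R_i-R_{i-1}\|\le2+i\epsilon,\qquad\text{where }R_0=c_J .$$
The admissible tuples form a compact convex set containing $(c_J,\dots,c_J)$. Let $R$ attain
$$M=\min_R\max_{1\le i\le k}\rho^{-i}\|ER_i^2\|,$$
so that $M\le d^C$. The quantity $\|ER_i^2\|^{1/2}$ is a norm of the random matrix $R_i$. Therefore
$$\|ER_0^2\|^{1/2}\le3+\sqrt M/2. \tag{10}$$

*Case 1: $M\le36$.* Put $\Delta_i=R_i-R_{i+1}$ for $0\le i<k$, and $\Delta_k=R_k$. Then $c_J=\sum_{i=0}^k\Delta_i$ and $\|E\Delta_i^2\|\le144\rho^i$. Using primes for an independent copy, we have
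$$E\|\Delta_i\Delta'_{k-i}\|_F^2=\operatorname{tr}\big(E\Delta_i^2\,E\Delta_{k-i}^2\big)\le144^2\epsilon_1,\qquad E\|\Delta_k\|_F^2\le144\epsilon_1 .$$
So with probability at least $1-\delta$, all $k+1$ products, as well as $\Delta_k$ and $\Delta_k'$, have norm at most $\epsilon$.

For symmetric $u,v$, the norm of $u^2+v^2$ equals that of $\begin{pmatrix}u^2&uv\\vu&v^2\end{pmatrix}$. Consequently
$$\|u-v\|^2\le\max\{\|u\|^2,\|v\|^2\}+3\|uv\| .$$
Pairing the increments in opposite orders now gives
$$\|c_J-c_{J'}\|\le\sum_{i=0}^k\|\Delta_i-\Delta'_{k-i}\|\le2k+3,$$
which proves (a).

*Case 2: $M>36$.* By the minimax theorem there are $\tau_i\succeq0$ with $\sum_i\operatorname{tr}\tau_i=1$ such that every admissible $\tilde R$ satisfies
$$\sum_i\rho^{-i}E\operatorname{tr}(\tau_i\tilde R_i^2)\ge M .$$
Choose matrices $\tau_i'$ with $O(\log d)$-bit entries and
$$\tau_i+\tfrac1{2kd}\mathrm{Id}\preceq\tau_i'\preceq\tau_i+\tfrac1{kd}\mathrm{Id}.$$
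Define a Euclidean norm on $\mathbb S^k$ by $|F|^2=\sum_i\rho^{-i}\operatorname{tr}(\tau_i'F_i^2)$. It is within a factor $d^C$ of $\max_i\|F_i\|$, and every admissible $\tilde R$ has $E|\tilde R|^2\ge M$.

For a query $x$, define the compact convex set
$$\mathcal K(x)=\{F\in\mathbb S^k:\ \|F_1-x\|\le1,\ \|F_{i+1}-F_i\|\le2+i\epsilon\text{ for }1\le i<k\}.$$
The shifted tuple $B=(R_0,\dots,R_{k-1})$ belongs to $\mathcal K(X)$ and has mean zero. By (10), $\|ER_0^2\|\le M$. Since $\sum_i\operatorname{tr}\tau_i'\le2$, it follows that $E|B|^2\le2M/\rho$.

Among measurable selections $F(X)\in\mathcal K(X)$, minimize $E|F|^2+\lambda|EF|^2$. Comparison with $B$ gives $\lambda|EF|^2\le2M/\rho$. We can thus choose $\lambda\le d^C$ so that $\|EF_i\|\le\epsilon/2$ for all $i$.

By the first-order condition, $F(x)$ is the projection of the fixed point $y=-\lambda EF$ onto $\mathcal K(x)$. In particular $E\langle F-y,B-F\rangle\ge0$, so
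$$E\langle F,B\rangle\ge E|F|^2+\lambda|EF|^2 .$$

Now put $\tilde R=E[F\mid J]-EF$. This tuple is admissible: its first step has norm at most $2+\epsilon/2$, and centering adds at most $\epsilon$ to each later step. Thus $v=E|\tilde R|^2\ge M$. Since $B$ is a centered function of $J$,
$$E|F-EF|^2\le E\langle F,B\rangle=E\langle\tilde R,B\rangle\le\sqrt{2Mv/\rho}\le v\sqrt{2/\rho}.$$
Together with $v>36$, this gives $v\ge\frac{\sqrt\rho}3E|F-EF|^2+18$. Take an orthonormal basis determined by $\tau'$. Some coordinate $g_0$ of $F$ satisfies
$$\operatorname{Var}E[g_0\mid J]\ge\tfrac{\sqrt\rho}3\operatorname{Var}g_0+\frac{18}{kd^2}.$$

*Rounding.* Multiply $g_0$ by $d$. Round $y$ finely enough to change the result by at most 1, which is possible because projections are 1-Lipschitz. Then round the result to an integer. The two roundings change each standard deviation by at most 2. Scaling first by a further constant depending on $k$, we obtain an integer-valued function $g$ with
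$$\operatorname{Var}E[g\mid J]\ge\beta\operatorname{Var}g+1,\qquad\beta=\sqrt\rho/12. \tag{11}$$
Subtract an integer median, so that $g$ has median 0 and $|g|\le G$, where $2\le G\le d^C$.

The construction commutes with translations up to an additive constant in the coordinate. We can therefore record $y$ relative to the cube, and the threshold sets of $g$ have $d^C$-bit descriptions.

*Thresholding.* Consider the $2G$ events $\{g\ge t\}$ and $\{g\le-t\}$ for $1\le t\le G$. For such an event $A$, let $p_A$ be its probability and let $\sigma_A^2=\operatorname{Var}P(A\mid J)$. The function $g$ is a signed sum of their indicators, so
$$(\operatorname{Var}E[g\mid J])^{1/2}\le\sum_A\sigma_A .$$
Because 0 is a median, $Eg^2\le2\operatorname{Var}g$. Cauchy–Schwarz with weights $t$ then gives
$$\Big(\sum_A\sqrt{p_A}\Big)^2\le2(1+\log G)\sum_{t=1}^Gt\,P\{|g|\ge t\}\le4(1+\log G)\operatorname{Var}g .$$

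Put $\vartheta^2=\beta/(8(1+\log G))$. If every $A$ had $\sigma_A\le\vartheta\sqrt{p_A}+1/(4G)$, we would get $\operatorname{Var}E[g\mid J]\le\beta\operatorname{Var}g+1/2$, contradicting (11). So some $A$ violates this bound.

Let $Z=\mathbf 1_A$. Pinsker's inequality gives
$$I(Z;J)\ge2\sigma_A^2\ge\max\{2\vartheta^2p_A,\ 1/(8G^2)\}.$$
Finally, $p_A\ge\sigma_A^2\ge1/(16G^2)$, so $\mathrm{Ent}(Z)\le p_A\log(e/p_A)\le Cp_A\log d$. Since $\sqrt\rho\ge d^{-1/(2k)}/C$, this proves (b). ∎

### Proof of Theorem 3

*Localization.* Partition the space of matrix entries into half-open cubes of side $\lceil d^2/\delta\rceil$. Shift the grid by a common uniformly random integer modulo the side length. Corresponding entries of $X$ and $c_J$ differ by at most 1, so the two matrices are separated with probability at most $\delta$. Fix a shift for which this bound holds.

Binary search in lexicographic order locates a query among the at most $m$ cubes containing corpus points. It uses $O(m)$ nodes and depth $O(\log m)$. Each of its cells is described by $d^C$ bits, because $\|c_j\|\le2^d$. A query misses all these cubes with probability at most $\delta$.

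*Growing the tree.* Condition on one such cube. At each node $v$, apply Lemma 4 to the conditional query distribution. Stop if (a) holds, and otherwise use the split $Z_v$ from (b). Stop in any case at depth $\lceil d^C\log m/\delta\rceil$.

The chain rules give
$$\sum_vP(v)\,I(Z_v;J\mid v)=I(\mathrm{leaf};J)\le\log m,\qquad\sum_vP(v)\,\mathrm{Ent}(Z_v\mid v)=\mathrm{Ent}(\mathrm{leaf}),$$
where the sums run over internal nodes. By (b), the expected depth is at most $d^C\log m$. The depth limit is therefore reached with probability at most $\delta$. Also by (b),
$$\mathrm{Ent}(\mathrm{leaf})\le E_0:=C\,d^{1/(2k)}\log^2d\,\log m .$$

*Pruning.* Turn every node of probability less than $e^{-E_0/\delta}$ into a leaf. Markov's inequality applied to $\log(1/P(\mathrm{leaf}))$ shows that this affects probability mass at most $\delta$. At most $e^{E_0/\delta}$ internal nodes remain at each depth. Summing over depths and cubes gives the stated bound on $S$. The depth limit and the $d^C$-bit splits give the bounds on $b$ and $W$.

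*Training.* The leaf of a new query contains no training query with probability
$$\sum_vP(v)(1-P(v))^n\le S/n\le\delta,$$
where the sum now runs over leaves. Otherwise, the first training label in that leaf is an independent draw from its conditional label distribution. In a leaf satisfying (a), that label fails with probability at most $\delta$. The five sources of error sum to $5\delta$. ∎
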